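# A Sharp Sample-Size Threshold for the Worst-Case Average Cost of Disturbance-Affine MPC with Riccati Terminal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbance-Affine Distributionally Robust (DA-DR) Model Predictive Control (MPC) minimizes a quadratic cost averaged over $N$ recorded disturbance trajectories. We ask how large $N$ must be for the closed-loop average cost to obey a bound valid for every constrained linear system. The disturbances are bounded and i.i.d., with zero mean and nonsingular covariance, and the recorded trajectories are independent and kept fixed. For the Riccati terminal cost, disturbance dimension $n$ and horizon $H$, the answer as $N,H\to\infty$ is $N_c\approx0.0528\,nH^3$, with a constant given by a Bessel zero. Above this threshold by any fixed factor, with high probability the average cost is within a factor $1+O(1/H)$ of the optimum on all systems at once. Below it by any fixed factor, with high probability the cost ratio is unbounded: on some systems the controller repeats a costly input forever, even if no disturbance acts. For general terminal gains, order $H^3$ samples are necessary and sufficient after centering, while without centering no sample size suffices in general. Tube-based MPC with the terminal gain has no such threshold.

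## 1 Introduction

A standard guarantee in stochastic MPC is that the long-term average cost does not exceed the cost $\sigma^2$ of the terminal controller [1]. The guarantee has the same form for every system, whatever its dimension and constraints. Its proof shifts the previous solution by one step, which requires the disturbance model in the objective to be consistent with that shift.

For disturbance-affine policies [2], the theory is well developed when this model has zero mean and independent stages [3,4]. McAllister and Mohajerin Esfahani [5] even allow its covariance to be wrong. With the Riccati terminal cost and positive definite weights, they prove input-to-state stability for every assumed covariance. They also show that the average cost equals $\sigma^2$ if zero lies in the support of the disturbance. Related work on sample-based MPC addresses constraint violations [6], keeps the exact expected cost [7], or studies ergodicity [8].

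Chen and Doerschel [9] recently combined disturbance-affine policies with Wasserstein constraints and an objective averaged over $N$ disturbance trajectories. They state the usual average cost bound for this DA-DR MPC. Their argument treats the sample average as an expectation under an i.i.d. zero-mean law. An empirical law of trajectories, however, has spurious correlations, and these stay attached to the prediction stages while the horizon recedes. Every single cost evaluation is accurate once $N$ is large compared with $nH$. Is this also enough for the closed loop?

In this work, we show that it is not. For bounded i.i.d. disturbances, fixed independent sample trajectories and the Riccati terminal cost, the worst-case ratio of the average cost to $\sigma^2$ jumps asymptotically from infinity to $1+o(1)$ at

$$
N_c=\frac{4\,nH^3}{9\,j_{1/3}^2}\approx0.0528\,nH^3,\tag{1}
$$

where $j_{1/3}\approx2.9026$ is the first positive zero of the Bessel function $J_{1/3}$ (Theorem 10). Thus the bound stated in [9] needs a hypothesis on the data, and the stability result of [5] does not extend to empirical laws of trajectories. We also treat other terminal gains and tube-based MPC.

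Two classical ideas enter the proofs. The optimality condition of a quadratic program is used as a sector inequality, as in [10]. The sampling error is treated as a rapidly oscillating coefficient with a corrector, as in homogenization [11].

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $L^2$ norm of a random variable. The Frobenius norm is $\|\cdot\|_F$, with inner product $\langle\cdot,\cdot\rangle$. Polytopes are bounded. "With high probability" means with probability tending to one, and $O_P,o_P$ denote orders in probability. The positive constants $C,c$ may change from line to line.

### 2.2 Concentration Inequalities

We use the following known results, from [12, Theorem 5.39 and Corollary 5.17] and [13], respectively.

**Theorem 1.**

(a) *Let $\omega_1,\dots,\omega_N\in\mathbb R^d$, $N\ge d$, be i.i.d. and sub-Gaussian with $\mathbb E\,\omega_l\omega_l^T=I$. Put $E=N^{-1}\sum_l\omega_l\omega_l^T-I$. Then $\|E\|\le C\sqrt{d/N}$ with probability at least $1-2e^{-cd}$. For fixed unit vectors $u,v$ and $0<t\le1$, we have $\mathbb P(|u^TEv|>t)\le2e^{-cNt^2}$. The constants depend only on the sub-Gaussian norm.*

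(b) *Let $Z_1,\dots,Z_N$ be i.i.d. centered vectors with $|Z_l|\le b$ and $\mathbb E(u^TZ_l)^2\le s^2$ for all unit $u$. Then $\zeta=|\sum_lZ_l|$ satisfies, with absolute constants,*

$$
\mathbb P(|\zeta-\mathbb E\zeta|>t)\le C\exp\Big(-\frac{ct^2}{Ns^2+b\,\mathbb E\zeta+bt}\Big).
$$

### 2.3 A Weighted Poincaré Inequality

Put $\theta_c=\frac32j_{1/3}$, so that $N_c=nH^3/\theta_c^2$. The solutions of $h''+\theta^2xh=0$ with $h(0)=0$ are the multiples of $\sqrt x\,J_{1/3}(\frac23\theta x^{3/2})$. By the Rayleigh principle, $\theta_c^2$ is therefore the best constant in

$$
\theta_c^2\int_0^1x\,h(x)^2\,dx\le\int_0^1h'(x)^2\,dx,\qquad h(0)=h(1)=0.\tag{2}
$$

For a sequence $f_0,\dots,f_{H-1}$ in a Hilbert space, set

$$
f_{-1}=f_H=0,\qquad d_r=f_r-f_{r+1},\qquad V(f)=\sum_{r=-1}^{H-1}\|d_r\|^2.
$$

Cauchy–Schwarz, and (2) applied coordinatewise to the linear interpolant, give

$$
\|f_r\|^2\le H\,V(f),\qquad H^{-3}\sum_{r=0}^{H-1}r\|f_r\|^2\le\big(\theta_c^{-2}+O(1/H)\big)V(f).\tag{3}
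$$

## 3 Problem Formulation

The system is

$$
x_{k+1}=Ax_k+Bu_k+Dw_k.
$$

The disturbances are i.i.d., take values in a polytope $\mathcal W\subset\mathbb R^n$, and have zero mean and nonsingular covariance. After a change of coordinates, the covariance is $I$. The set $\mathcal W$ and the disturbance law are fixed throughout.

A *problem* specifies:

- matrices $A,B,D$, with any numbers of states and inputs;
- polytopes $\mathcal X=\{x:Fx\le\mathbf1\}$ and $\mathcal U$;
- a stage cost $\ell(x,u)=x^TQx+u^TRu$ with $Q\succeq0$ and $R\succ0$;
- a risk level $\alpha\in(0,1)$, a radius $\epsilon\ge0$, and terminal ingredients as follows.

**Assumption 2.** The matrix $A_K=A+BK_f$ is Schur, and $P=A_K^TPA_K+Q+K_f^TRK_f$. The polytope $\mathcal X_f\subseteq\mathcal X$ satisfies $K_f\mathcal X_f\subseteq\mathcal U$ and $A_K\mathcal X_f\oplus D\mathcal W\subseteq\mathcal X_f$.

We speak of a *Riccati problem* if, in addition, $K_f=-(R+B^TPB)^{-1}B^TPA$.

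The data are trajectories $\hat{\mathbf w}^{(1)},\dots,\hat{\mathbf w}^{(N)}\in\mathcal W^H$, which are kept fixed during operation. Let $\mathcal B_\epsilon$ be the Wasserstein ball of laws on $\mathcal W^H$ around their empirical law, for any ground norm.

A *plan* is a policy

$$
u_i=\bar u_i+\sum_{j<i}K_{ij}w_j\quad(0\le i<H),\qquad u_i=K_fx_i\quad(i\ge H),
$$

where time is counted from the current step. It is *feasible* if $u_0,\dots,u_{H-1}\in\mathcal U$ and $x_H\in\mathcal X_f$ for all disturbances, and if it meets the $t$-step-ahead constraints of [9]. These require, for every $t\ge0$ and all $w_0,\dots,w_{t-1}\in\mathcal W$, that

$$
\sup_{\nu\in\mathcal B_\epsilon}\mathrm{CVaR}^\nu_\alpha\Big(\max_{t<i\le t+H}\max_j\,(F_jx_i-1)\Big)\le0,\tag{4}
$$

where $(w_t,\dots,w_{t+H-1})\sim\nu$ and $\mathrm{CVaR}^\nu_\alpha(g)=\inf_s\{\alpha^{-1}\mathbb E_\nu(g+s)_+-s\}$. By Assumption 2, (4) is automatic for $t\ge H-1$.

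At each step, the controller minimizes the sample average of $\sum_{i<H}\ell(x_i,u_i)+x_H^TPx_H$ over the feasible plans and applies the first input. Ties are broken by any measurable rule. The objective depends on the data only through

$$
M=\frac1N\sum_{l=1}^N\omega_l\omega_l^T,\qquad\omega_l=(1,\hat{\mathbf w}^{(l)})\in\mathbb R^{1+nH}.
$$

We write $E=M-I$, and $E_{ij}$ for its $n\times n$ block belonging to stages $i,j\in\{0,\dots,H-1\}$. For a feasible initial state, we compare

$$
\bar\ell=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,\ell(x_k,u_k)\qquad\text{with}\qquad\sigma^2=\operatorname{tr}(D^TPD).
$$

This expectation is over the closed-loop disturbances, with the data held fixed.

The constraints enter only through the next lemma. All results therefore also hold if (4) is replaced by robust state constraints.

**Lemma 3.**

(a) *The feasible plans at a given state form a compact convex set.*

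(b) *Substituting the realized disturbance into a feasible plan and shifting time by one step gives a feasible plan at the next state. Closed-loop states and plans remain bounded.*

(c) *Robust satisfaction of the state constraints implies (4). Conversely, (4) implies robust satisfaction of every row with $F_jD=0$.*

**Proof.** The left side of (4) is convex and lower semicontinuous in the plan. Plans are bounded because $\mathcal U$ is bounded and $\mathcal W$ has an interior. This proves (a).

Constraint $t$ of the shifted plan is an instance of constraint $t+1$ of the original plan. Its input and terminal constraints follow from Assumption 2. Constraint $0$ forces $Ax+Bu_0+Dw\in\mathcal X$ for some $w\in\mathcal W$, which bounds the next state. This proves (b).

Part (c) follows from the monotonicity of CVaR, since $F_jx_{t+1}$ is determined by $w_0,\dots,w_{t-1}$ when $F_jD=0$. ∎

## 4 Average Cost for a Given Data Set

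In this section, $M$ may be any positive semidefinite matrix with first diagonal entry $1$.

### 4.1 An Upper Bound

Each input is planned $H$ times before it is applied. We follow these successive versions of one input.

Let $\xi_1,\xi_2,\dots$ be i.i.d. copies of the disturbance. The variable $\xi_m$ stands for the disturbance $m$ steps before the input is applied. Let $L^2$ consist of the square-integrable functions of this sequence, and put $\mathcal G_r=\sigma(\xi_m:m>r)$. For $0\le r<H$, define

$$
c_r(f)=\mathbb E\big[f\cdot(1,\xi_r,\xi_{r-1},\dots,\xi_1,0,\dots,0)\,\big|\,\mathcal G_r\big]\in\mathbb R^{1+nH}.
$$

By Bessel's inequality, $\|c_r(f)\|\le\|f\|$. If $f$ is affine in $\xi_r,\dots,\xi_1$ with $\mathcal G_r$-measurable coefficients, then $c_r(f)$ is its coefficient vector. On such functions, $c_r$ preserves inner products.

Let $\gamma(M)$ be the smallest constant such that

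$$
2\,\Big|\sum_{r=0}^{H-1}\mathbb E\big[c_r(f_r)^TE\,c_r(d_r)\big]\Big|\le\gamma(M)\,V(f)\tag{5}
$$

for all $f_0,\dots,f_{H-1}\in L^2$. This constant does not depend on the problem. By (3),

$$
\gamma(M)\le2H\|E\|.\tag{6}
$$

**Proposition 4.** *If $\gamma(M)<1$, then every Riccati problem and every feasible initial state satisfy*

$$
\sigma^2\le\bar\ell\le\Big(1+\frac{4H\|E\|^2}{(1-\gamma(M))^2}\Big)\sigma^2 .
$$

**Proof.** Put $S=R+B^TPB$ and $v=S^{1/2}(u-K_fx)$. Completing the square gives

$$
\ell(x,u)+(Ax+Bu)^TP(Ax+Bu)=x^TPx+|v|^2.\tag{7}
$$

Since the states are bounded, it follows that

$$
\bar\ell=\sigma^2+\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E|v_k|^2.\tag{8}
$$

Summing (7) along one predicted trajectory shows that its cost equals

$$
\sum_{r<H}\Big(|v_r|^2+2v_r^T\sum_{j=r}^{H-1}L_{j-r}w_j\Big),\qquad L_m=S^{-1/2}B^T(A_K^T)^mPD,
$$

plus terms independent of $v$. Take $x_0=0$, a single nonzero disturbance $w_{H-1}=w$, and $v_r=-L_{H-1-r}w$. The cost is then $w^TD^TPDw-\sum_{m<H}|L_mw|^2$, and it is nonnegative. Hence $\sum_{m<H}\|L_m\|_F^2\le\sigma^2$.

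Write the plan chosen at time $k$ as $v_r=Y_k^r(1,\mathbf w)$, and let $\tilde Y_k^r$ describe the shift of the previous plan. Up to a constant, the objective is $\sum_r\langle(Y^r+2\Lambda^r)M,Y^r\rangle$. Here $\|\Lambda^r\|_F\le\sigma$, and $\Lambda^r$ occupies only the columns of stages $j\ge r$, where $Y_k^r$ and $\tilde Y_k^r$ vanish by causality. Optimality and Lemma 3 give

$$
\sum_{r<H}\pi_k^r\le0,\qquad\pi_k^r=2\,\mathbb E\big\langle(Y_k^r+\Lambda^r)M,\;Y_k^r-\tilde Y_k^r\big\rangle.\tag{9}
$$

Fix $\tau\ge H$ and put $\xi_m=w_{\tau-m}$, extending the disturbances to negative times. Let $f_r$ be the value that the plan made at time $\tau-r$ assigns to $v_\tau$ under the actual disturbances. Then $f_0=v_\tau$. The matrix $\tilde Y^r_{\tau-r}$ represents $f_{r+1}$, where $f_H=0$ because a shifted plan ends with the terminal controller. Row by row, we therefore have

$$
c_r(f_r)=Y^r_{\tau-r},\qquad c_r(d_r)=Y^r_{\tau-r}-\tilde Y^r_{\tau-r}.
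$$

Let $V_\tau=V(f)$, and note that $2\sum_{r=0}^{H-1}\mathbb E[f_r^Td_r]=V_\tau$. Splitting $M=I+E$ and applying (5) to each row, we obtain

$$
\sum_{r<H}\pi_{\tau-r}^r\ge(1-\gamma(M))V_\tau-2\|E\|\sigma\sqrt{HV_\tau}.
$$

Sum over $H\le\tau<T$. By (9), the left side is at most a sum of $O(H^2)$ boundary terms, each bounded independently of $T$. Jensen's inequality now gives

$$
\limsup_{T\to\infty}\frac1T\sum_{H\le\tau<T}V_\tau\le\frac{4H\|E\|^2\sigma^2}{(1-\gamma(M))^2}.
$$

Since $\mathbb E|v_\tau|^2=\|d_{-1}\|^2\le V_\tau$, the claim follows from (8). ∎

Identity (8) holds for every causal controller with bounded states. Thus $\sigma^2$ is the optimal average cost of a Riccati problem.

### 4.2 Trapping the Closed Loop

Consider a feedback gain that is built up and then withdrawn during the successive revisions of an input. It never acts on a real disturbance. Nevertheless, the sampling error can make each revision look profitable.

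**Definition 5.** A *schedule* is a family $a(r)=(a_1(r),\dots,a_{H-1}(r))$, $1\le r\le H$, of vectors $a_m(r)\in\mathbb R^n$ that vanish for $r\le m$ and for $r=H$. Put $\iota_ra=(0,a_r,\dots,a_1,0,\dots,0)\in\mathbb R^{1+nH}$ and

$$
\mathcal A(a)=\sum_{r=1}^{H-1}\big(\iota_ra(r)\big)^TM\,\iota_r\big(a(r)-a(r+1)\big).
$$

The schedule is *trapping* if $\mathcal A(a)<0$.

Any trapping schedule can be rescaled so that $\mathcal A(a)\le-2$.

**Proposition 6.** *Let $\mathcal A(a)\le-2$ and $0<\rho\le1/(H+5)$. For any $\alpha$ and $\epsilon$, there is a Riccati problem with three inputs, $(n+1)H+4$ states, $Q\succ0$ and $\sigma^2=\rho nH$ with the following property. From some feasible initial state and for every disturbance sequence, the controller applies $u_k=(1,1,1)$ and incurs $\ell(x_k,u_k)\ge1$ at every step. The terminal set is the maximal robust positively invariant set for $K_f$, and all constraint sets contain the origin in their interior.*

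**Proof.** *The problem.* The input is $u=(\lambda,\chi,y)$. The system is a shift register with state $x_{t+1}=(s_t,w_t)$, where

$$
s_t=(\lambda_t,\dots,\lambda_{t-H-1};\ \chi_t;\ y_t;\ \eta_t),\qquad\eta_t=(w_{t-1},\dots,w_{t-H+1}).
$$

For $0\le i\le H+1$, let $\mathcal C_i$ be the polytope of vectors $s$ such that:

- the $\lambda$-entries are $i$ zeros followed by $H+2-i$ ones, and $\eta\in\mathcal W^{H-1}$;
- $\chi=1$ if $i<H$, and $\chi=0$ otherwise;
- $y=1$ if $i=0$, $y=a(i)^T\eta$ if $0<i<H$, and $y=0$ otherwise.

Let $\mathcal C$ be the convex hull of these sets and $\mathcal O=[-\frac12,\frac12]^{H+4}\times\mathcal W^{H-1}$. Put $\mathcal X=\mathcal C\times\mathcal W$, and let $\mathcal U$ be a centered cube containing all inputs that occur in $\mathcal C$.

Take $Q=\rho I$, $R=\operatorname{diag}(\rho,\rho,1)$ and $K_f=0$. The matrix $A$ is nilpotent, and $P=\rho\sum_i(A^i)^TA^i$ is diagonal. The rows of $A$ vanish at the coordinates written by the input, so $B^TPA=0$. This is therefore a Riccati problem, with $\sigma^2=\rho nH$. Its maximal invariant set $\mathcal X_f$ is a polytope by nilpotency, and it contains $\mathcal O\times\mathcal W$.

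Call a state *locked* if it lies in $\mathcal C_0\times\mathcal W$. It suffices to show that the optimal input at every locked state is $(1,1,1)$, because the next state is then locked again.

*The feasible plans.* By Lemma 3(c) and the terminal constraint, a plan is feasible exactly when $s_t\in\mathcal C$ for all $t\ge0$ and all disturbances. For $t\le H$, the oldest $\lambda$-entry of $s_t$ equals one. Hence $s_t$ is a convex combination of points of the sets $\mathcal C_i$ alone.

Since $\chi_H=0$, only $\mathcal C_H$ and $\mathcal C_{H+1}$ contribute to $s_H$. It follows that $\lambda_1=\dots=\lambda_{H-1}=0$ and $\lambda:=\lambda_0\in[0,1]$. The $\lambda$-entries determine the weights, so $s_t$ has weight $\lambda$ on $\mathcal C_t$ and weight $1-\lambda$ on $\mathcal C_{t+1}$.

Suppose that $w_0,\dots,w_{t-1}$ are vertices of $\mathcal W$. Every point with positive weight in this combination then has the same first $t$ blocks of $\eta$ as $s_t$. These are the only blocks on which $a(t)$ and $a(t+1)$ act. Therefore

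$$
y_0=\lambda,\qquad y_t=\big(\lambda a(t)+(1-\lambda)a(t+1)\big)^T\eta_t\quad(0<t<H).\tag{10}
$$

The plan is affine, so (10) holds for all disturbances. Also $\chi_0=\dots=\chi_{H-2}=1$ and $\chi_{H-1}=\lambda$.

Conversely, the plan with $\lambda=1$ passes through $\mathcal C_0,\dots,\mathcal C_{H+1}$ and then stays in $\mathcal O$. The plan with $\lambda=0$ does the same starting from $\mathcal C_1$. The feasible plans thus form exactly the segment $\lambda\in[0,1]$.

*The optimal plan.* Let $J_0(\lambda)$ be the sample average of $\sum_ty_t^2$. Counting how long each input stays in the register, we find that the objective is

$$
(1+\rho)J_0(\lambda)+\rho(H+5)\lambda^2+\text{const}.
$$

By (10), $J_0'(1)=2+2\mathcal A(a)\le-2$. The objective is convex and its derivative at $\lambda=1$ is at most $-2\rho$. Its unique minimizer on $[0,1]$ is therefore $\lambda=1$. ∎

## 5 The Sample-Size Threshold

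We now draw the trajectories independently from the true disturbance law. In the three lemmas below, $H\to\infty$ and $nH^3/N\to\theta^2\in(0,\infty)$. Put $X=HE$, and let $\Pi_s$ project onto the first $1+ns$ coordinates.

The first lemma says that, when averaged over successive revisions, $X$ is negligible but its square is not. It is proved in the Appendix.

**Lemma 7.** *With high probability, $\|X\|\le C$, and the following holds for $Z=X$ and for every*

$$
Z=X\Pi_sX-\frac{H^2(1+ns)}NI,\qquad0\le s<H.
$$

*All entries of $Z$ have modulus at most $CH^{-1/4}$. Moreover, for all intervals $J\subseteq\{0,\dots,H-1\}$ and all $f,f'\in L^2$,*

$$
\Big|\sum_{r\in J}\mathbb E\big[c_r(f)^TZ\,c_r(f')\big]\Big|\le CH^{3/4}\log H\,\|f\|\,\|f'\|.\tag{11}
$$

**Lemma 8.** $\gamma(M)\le\theta/\theta_c+o_P(1)$.

**Proof.** Work on the event of Lemma 7, and normalize $V(f)=1$. For a sequence $g$, write $\|g\|_*^2=\sum_r\|g_r\|^2$.

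Fix an integer $q$ and divide $\{0,\dots,H-1\}$ into $q$ intervals with lengths between $H/(2q)$ and $2H/q$. Below, the constants in $O(\cdot)$ do not depend on $q$. The $o(1)$ terms are for fixed $q$ and are uniform in $f$.

On each interval, let $\bar f_r$ be the value of $f$ at the left endpoint, and let $\bar d_r$ be the mean of $d$. Put $\bar d_{-1}=d_{-1}$. Let $f^\circ$ be the sequence with differences $\bar d$ and $f^\circ_H=0$. It agrees with $f$ at $-1$ and at all left endpoints. Cauchy–Schwarz and (3) give

$$
\|f-\bar f\|_*,\ \|f^\circ-\bar f\|_*\le\frac{2H}q,\qquad\|\bar f\|_*\le H,\qquad\|\bar d\|_*^2+\|d-\bar d\|_*^2=1.\tag{12}
$$

Denote the bilinear sum in (5) by $\Omega(f,d)$, and split it as

$$
\Omega(f,d)=\Omega(f-\bar f,d)+\Omega(\bar f,\bar d)+\Omega(\bar f,d-\bar d).
$$

The first term is $O(1/q)$, because $\|E\|\le C/H$. For the second, apply (11) with $Z=X$ on each interval. This gives

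$$
|\Omega(\bar f,\bar d)|\le o(1)\,\frac{2q}H\,\|\bar f\|_*\|\bar d\|_*=o(1).
$$

For the third term, let $\bar r$ be the right endpoint of the interval containing $r$. The vector $c_r(d_r-\bar d_r)$ lies in the range of $\Pi_{\bar r}$. Hence $|\Omega(\bar f,d-\bar d)|\le\beta\,\|d-\bar d\|_*$, where

$$
\begin{aligned}
\beta^2&=H^{-2}\sum_r\|\Pi_{\bar r}X\,c_r(\bar f_r)\|^2\\
&\le\theta^2H^{-3}\sum_r\bar r\,\|\bar f_r\|^2+o(1)\\
&\le\theta^2H^{-3}\sum_rr\,\|f^\circ_r\|^2+O(1/q)+o(1)\\
&\le(\theta/\theta_c)^2\|\bar d\|_*^2+O(1/q)+o(1).
\end{aligned}
$$

The three inequalities use (11), (12) and (3), in that order. Finally, $2\|\bar d\|_*\|d-\bar d\|_*\le1$ by (12). Thus $\gamma(M)\le\theta/\theta_c+O(q^{-1/2})+o(1)$, and $q$ is arbitrary. ∎

**Lemma 9.** *If $\theta>\theta_c$, then a trapping schedule exists with high probability.*

**Proof.** Since the constant in (2) is sharp, there is a smooth $h$ with compact support in $(0,1)$ such that $\int h'^2<\theta^2\int xh^2$. Let $e$ be the first coordinate vector of $\mathbb R^n$. Set

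$$
a_1(r)=h(r/H)\,e.
$$

The remaining components form a corrector. For $2\le m\le r<H$, put

$$
g_m(r)=h(r/H)\,E_{r-m,r-1}\,e,\qquad a_m(r)=\sum_{r'=r}^{H-1}\big(\bar g_m-g_m(r')\big),
$$

where $\bar g_m$ is the mean of $g_m(m),\dots,g_m(H-1)$. All other values are zero. Since $a_m(m)=0$, this is a schedule for large $H$. With $d(r)=a(r)-a(r+1)$, summation by parts gives

$$
2\mathcal A(a)=\sum_r|d(r)|^2+2\sum_r\big(\iota_ra(r)\big)^TE\,\iota_rd(r).\tag{13}
$$

For fixed $m\ge2$, the vectors $E_{r-m,r-1}e$ are centered and uncorrelated, with mean square $n/N$. Consequently, $(H-m)|\bar g_m|^2$ has mean $O(1/N)$, and $|a_m(r)|^2$ has mean $O(H/N)$. Hence

$$
\sum_{m\ge2}(H-m)|\bar g_m|^2=O_P(H^{-2}),\qquad\sum_{m\ge2}\sum_r|a_m(r)|^2=O_P(1).\tag{14}
$$

The entrywise bounds of Lemma 7 give $\sum_{m=2}^r|X_{r-m,r-1}e|^2=\theta^2r/H+o_P(1)$, uniformly in $r$. It follows that

$$
\begin{aligned}
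T_1&:=\sum_r|d_1(r)|^2=\frac1H\int_0^1h'^2+o(1/H),\\
T_2&:=\sum_{m\ge2}\sum_r|d_m(r)|^2=\frac{\theta^2}H\int_0^1xh^2+o_P(1/H).
\end{aligned}
$$

The last term in (13) has three parts.

- Pairing $a_1$ with the components $d_m$, $m\ge2$, gives $2\sum g_m(r)^T(\bar g_m-g_m(r))=-2T_2$.
- Pairing $a_1$ with $d_1$ gives $O_P(H^{-5/4})$, by the entrywise bound on $X$.
- Pairing the components $a_m$, $m\ge2$, with $d$ gives at most $2\|E\|\,O_P(1)\sqrt{T_1+T_2}=O_P(H^{-3/2})$ in modulus, by (14).

Thus $2\mathcal A(a)=T_1-T_2+o_P(1/H)$. So $2H\mathcal A(a)$ converges in probability to $\int h'^2-\theta^2\int xh^2<0$. ∎

We can now state the main result.

**Theorem 10.** *Fix a disturbance law as in Section 3. Draw $N$ independent trajectories of length $H$, let $N,H\to\infty$, and define $N_c$ by (1).*

(a) *Suppose that $\liminf N/N_c>1$. With high probability, every Riccati problem and every feasible initial state satisfy*

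$$
\sigma^2\le\bar\ell\le\Big(1+C\frac{H^2}N\Big)\sigma^2=\big(1+O(1/H)\big)\sigma^2.
$$

*The constant $C$ depends only on the disturbance law and on $\liminf N/N_c$.*

(b) *Suppose that $\limsup N/N_c<1$. With high probability, $\bar\ell/\sigma^2$ is unbounded over Riccati problems and feasible initial states. This holds already for problems with three inputs, $(n+1)H+4$ states and $Q\succ0$, and their closed loops fail to converge to the origin even when $w_k\equiv0$.*

**Proof.** (a) Let $\bar\theta=\limsup\sqrt{nH^3/N}<\theta_c$. Every subsequence has a further subsequence on which $\sqrt{nH^3/N}$ tends to some $\theta\le\bar\theta$. If $\theta>0$, apply Lemma 8. If $\theta=0$, apply (6) and Theorem 1(a). It follows that $\gamma(M)\le(1+\bar\theta/\theta_c)/2$ with high probability. Proposition 4 and the bound $\|E\|^2\le CH/N$ give the claim.

(b) Choose $\theta>\theta_c$ such that $nH^3/N\ge\theta^2$ eventually. Apply Lemma 9 to the first $H'=\lfloor(\theta^2N/n)^{1/3}\rfloor\le H$ stages. Padding the resulting schedule with zeros gives a trapping schedule for horizon $H$. Rescale it and let $\rho\to0$ in Proposition 6. ∎

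**Remark 11.** The problem in (b) depends on the data. At the price of a larger dimension, it can be fixed beforehand. The event that a trapping schedule exists is the union of the events $\{\mathcal A(a)\le-2\}$ over schedules with rational entries. Finitely many of them cover it up to arbitrarily small probability. Run the corresponding systems in parallel with a common disturbance and a sufficiently small $\rho$, starting each in a locked state. The optimization separates, and on the covered event at least one system stays locked.

**Remark 12.** Part (b) persists if the samples in the objective are rescaled by any nonzero factor, since this preserves the sign of $\mathcal A$. It also persists if their mean $\bar{\mathbf w}$ is subtracted. In Lemma 9, centering changes $\mathcal A(a)$ by at most

$$
|\bar{\mathbf w}|^2\Big(\sum_r|a(r)|^2\Big)^{1/2}\sqrt{T_1+T_2}=O_P(H^{-2}).
$$

## 6 Other Terminal Gains and Comparison with Tube-based MPC

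We now allow any $K_f$ satisfying Assumption 2. By *tube-based MPC* we mean the same controller restricted to plans $u_i=K_fx_i+b_i$ with deterministic $b_i$. This class is convex and closed under the shift.

**Proposition 13.** *Consider any problem and any initial state that is feasible for the controller in question.*

(a) *Tube-based MPC satisfies $\bar\ell\le\sigma^2+\beta^2$, where $\beta^2$ depends on the data and has mean $H\sigma^2/N$.*

(b) *Suppose that DA-DR MPC uses centered samples in its objective, and that $\delta=\|E\|<1/(2H)$ for these samples. Then*

$$
\bar\ell\le\Big(1+\frac{H\delta^2}{1-2H\delta}\Big)\sigma^2.
$$

**Proof.** At time $k$, form the sequence $(Q^{1/2}x_t,R^{1/2}u_t)_{t\ge0}$ from the actual past and the current plan, with zero disturbances beyond the horizon. It is square summable and has the form $z_k+\sum_{j<H}\Phi_{k,j}w_{k+j}$. Put $Y_k=[z_k,\Phi_k]$. The objective equals $\langle Y_kM,Y_k\rangle$ up to a constant, and $\sum_{t\le k}\ell(x_t,u_t)\le\|Y_k\|_F^2$.

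The last block $\Phi_{k,H-1}$ does not depend on the plan and has Frobenius norm $\sigma$. The shifted plan corresponds to

$$
\tilde Y_k=[z_{k-1}+\Phi_{k-1,0}w_{k-1},\ \Phi_{k-1,1},\dots,\Phi_{k-1,H-1},\ \Phi_{k,H-1}].
$$

Put $\Delta_k=Y_k-\tilde Y_k$. Optimality gives $\langle Y_kM,\Delta_k\rangle\le0$, and hence

$$
\mathbb E\|Y_k\|_F^2\le\mathbb E\|Y_{k-1}\|_F^2+\sigma^2-\mathbb E\big[\|\Delta_k\|_F^2+2\langle Y_kE,\Delta_k\rangle\big].\tag{15}
$$

(a) Only the first column of $\Delta_k$ can be nonzero. The first column of $Y_kE$ is $\sum_j\Phi_{k,j}\bar w_j$, where $\bar w_j$ is the sample mean at stage $j$. Its norm $\beta$ does not depend on $k$, and the last term in (15) is at most $\beta^2$. Every block has norm $\sigma$, and the $\bar w_j$ are independent and centered with covariance $I/N$. So $\beta^2$ has mean $H\sigma^2/N$.

(b) The first row and column of $E$ vanish, so $|\langle Y_kE,\Delta_k\rangle|\le\delta\|\Phi_k\|_F\|\Delta_k\|_F$. Tracing each block back to its entry into the horizon gives, for $k\ge H$,

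$$
\|\Phi_k\|_F\le\sqrt H\,\sigma+\sum_{i<H}\|\Delta_{k-i}\|_F .
$$

Up to bounded initial terms, the last terms of (15) therefore sum to at most

$$
\sum_k\mathbb E\big[2\delta\sqrt H\sigma\|\Delta_k\|_F-(1-2H\delta)\|\Delta_k\|_F^2\big].
$$

Each summand is at most $H\delta^2\sigma^2/(1-2H\delta)$. ∎

By Theorem 1(a), part (b) applies with high probability once $N\ge CH^3$. Together with Remark 12, this shows that for centered samples the order $H^3$ is necessary and sufficient over all terminal gains. In contrast, tube-based MPC has a finite bound for every $N$, and its expected relative excess tends to zero once $N/H\to\infty$.

Centering cannot be omitted from part (b). The proof of the next proposition is in the Appendix.

**Proposition 14.** *Let $H=2$, $\mathcal W=[-1,1]$, and $w_k=\pm1$ with equal probabilities. For every data set with entries $\pm1$ and $\bar w_0\ne0$, the ratio $\bar\ell/\sigma^2$ of DA-DR MPC is unbounded over problems with six states and two inputs. This includes every such data set with $N$ odd.*

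## 7 Illustrative Example

Let $H=4$ and $w_k=\pm1$ with equal probabilities, and take the two sample trajectories $\pm(1,1,-1,1)$. The sample mean and the sample variance are exact at every stage.

Consider the schedule $a_1(2)=a_1(3)=a_2(3)=2$. Its value $\mathcal A(a)$ is the sample average of $4[(w_1+w_2)^2-w_0w_1]$, which is $-4$. Proposition 6 yields a system with twelve states, whose plans at a locked state are

$$
y_0=\lambda,\quad y_1=2(1-\lambda)w_0,\quad y_2=2w_1+2(1-\lambda)w_0,\quad y_3=2\lambda(w_1+w_2).
$$

The sample cost of these inputs is $\lambda^2+4(1-\lambda)^2+4(2-\lambda)^2$, which decreases on $[0,1]$. The controller pays $y_0=1$ to replace its pending feedback by feedback that appears cheaper. One step later, that feedback has moved to other prediction stages, and the same exchange is made again.

For $\rho=10^{-3}$, the stage cost is at least $1$ at every step, while the bound stated in [9] is $\sigma^2=0.004$. With the exact expectation in the objective, Proposition 4 gives $\bar\ell=0.004$ from the same initial state.

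## 8 Conclusion

For bounded i.i.d. disturbances and fixed independent sample trajectories, DA-DR MPC with the Riccati terminal cost needs asymptotically $4nH^3/(9j_{1/3}^2)$ trajectories for an average cost guarantee that is uniform over systems. The requirement comes from re-optimizing the feedback gains against the same sampling error at every step. It does not depend on the Wasserstein radius or the risk level, and it is absent for tube-based MPC. The result concerns the worst case and does not imply poor behavior for a particular system, such as the engine model in [9]. The sharp constant for general terminal gains, and the effect of refreshing the data online, are not determined here.

## A Appendix

### A.1 Proof of Lemma 7

*Fixed vectors.* The vector $\omega_l$ consists of a constant and of independent bounded centered blocks. Its sub-Gaussian norm is therefore bounded independently of $H$. Since $N$ is of order $H^3$, Theorem 1(a) gives $\|X\|\le C$ with high probability. For fixed unit vectors $u,v$, it also gives $|u^TXv|\le H^{-1/4}$, except with probability $2e^{-c\sqrt H}$.

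Next put $Z_l=\Pi_s(\omega_l\omega_l^T-I)v$. Then $|Z_l|\le CH$, and $\mathbb E(u^TZ_l)^2\le C$ for all unit $u$. Let $v_j$ be the block of $v$ at stage $j$. For a coordinate $i$ of that stage, independence gives $\mathbb E[\omega_{l,i}^2(\omega_l^Tv)^2]=1+O(|v_j|)$. Hence $\mathbb E|Z_l|^2=1+ns+O(\sqrt H)$, and

$$
\mathbb E|\Pi_sXv|^2=\frac{H^2(1+ns)}N+O(H^{-1/2}).
$$

Apply Theorem 1(b) to $\zeta=|\sum_lZ_l|=(N/H)|\Pi_sXv|$. Since $\mathbb E\zeta\le CH^2$, the denominator in the exponent is at most $C(H^3+Ht)$. Integrating the tail shows that $|\Pi_sXv|$ has variance $O(1/H)$. Taking $t=H^{7/4}$ shows that it lies within $CH^{-1/4}$ of its mean, except with probability $Ce^{-c\sqrt H}$.

By polarization, each matrix $Z$ in the lemma therefore satisfies

$$
|u^*Zv|\le CH^{-1/4}\tag{16}
$$

for fixed complex unit vectors $u,v$, except with probability $Ce^{-c\sqrt H}$.

As test vectors, take the coordinate vectors of $\mathbb R^{1+nH}$ and the Fourier vectors with first coordinate zero and blocks $H^{-1/2}e^{-\mathrm i\vartheta j}e_p$. Here $1\le p\le n$ and $\vartheta\in\frac\pi H\{0,\dots,2H-1\}$. By a union bound, with high probability (16) holds for all $Z$ and all pairs of test vectors. This proves the entrywise bounds. We fix such data from now on.

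*Deterministic coefficients.* Let $\eta_r=(z,a_r,\dots,a_1,0,\dots,0)$, with $z\in\mathbb R$ and $a_m\in\mathbb R^n$. Extend $(a_m)$ by zero to $-H<m\le H$ and take its discrete Fourier expansion. Since block $j$ of $\eta_r$ is $a_{r-j}$, we obtain

$$
\eta_r=\sum_\vartheta e^{\mathrm i\vartheta r}y_\vartheta,\qquad\sum_\vartheta|y_\vartheta|^2\le z^2+\sum_m|a_m|^2,
$$

where each $y_\vartheta$ lies in the span of $n+1$ orthonormal test vectors. By (16), $|y_\vartheta^*Zy_{\vartheta'}|\le CH^{-1/4}|y_\vartheta||y_{\vartheta'}|$. For any interval $J$, summing geometric series gives $\sum_\vartheta|\sum_{r\in J}e^{\mathrm i\vartheta r}|\le CH\log H$. Young's convolution inequality then yields

$$
\Big|\sum_{r\in J}\eta_r^TZ\eta_r\Big|\le CH^{3/4}\log H\,\Big(z^2+\sum_m|a_m|^2\Big).\tag{17}
$$

*Random coefficients.* Define mutually orthogonal projections on $L^2$ by

$$
\mathsf P_s=\mathbb E[\,\cdot\,|\mathcal G_s]-\mathbb E[\,\cdot\,|\mathcal G_{s+1}]\quad(0\le s<H-1),\qquad\mathsf P_{H-1}=\mathbb E[\,\cdot\,|\mathcal G_{H-1}].
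$$

Put $z_s=\mathsf P_sf$ and $a_{s,m}=\mathsf P_s(f\xi_m)$ for $1\le m\le s$. Multiplication by a coordinate of $\xi_m$, $m\le s$, is an isometry on the range of $\mathsf P_s$. By independence, the resulting subspaces are mutually orthogonal. Bessel's inequality gives

$$
\sum_s\|z_s\|^2+\sum_s\sum_{m\le s}\|a_{s,m}\|^2\le2\|f\|^2.
$$

Moreover, $c_r(f)=\sum_{s\ge r}\eta_{s,r}$, where $\eta_{s,r}=(z_s,a_{s,r},\dots,a_{s,1},0,\dots,0)$. Entries with different $s$ are orthogonal, so

$$
\sum_{r\in J}\mathbb E\big[c_r(f)^TZc_r(f)\big]=\sum_s\mathbb E\sum_{r\in J,\ r\le s}\eta_{s,r}^TZ\eta_{s,r}.
$$

Applying (17) to each inner sum proves (11) for $f=f'$. The general case follows because the bilinear form is symmetric. ∎

### A.2 Proof of Proposition 14

Take the state $(s,e,\xi,m)$ with $m\in\mathbb R^3$, the input $(p,v)$, and the dynamics

$$
s^+=\kappa s+p+w,\qquad e^+=v,\qquad\xi^+=w,\qquad m^+=(e,\xi,p),
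$$

where $0<\kappa<1$. Require $m$ to lie in

$$
\{(e,\xi,p):\ |p-e|\le b(1-\xi),\ \ |p+e|\le b(1+\xi)\}.
$$

Require also $|p|,|v|,|e|\le b$, $|\xi|\le1$ and $|s|\le(b+1)/(1-\kappa)$. Let $\ell=(1-\kappa^2)s^2+\rho(p^2+v^2)$ and $K_f=0$, with the maximal terminal set. Then $\sigma^2=1$. Start from $s=e=0$, $m=0$ and $\xi=1$.

When $\xi=\pm1$, the constraint on $m^+$ forces $p=e\xi$. By Lemma 3(c) and the terminal constraint, the feasible plans are therefore

$$
p_0=e\xi,\qquad p_1=v_0w_0,\qquad v_1=0,\qquad|v_0|\le b.
$$

Put $y=\kappa s+e\xi$, and let $g$ be the sample average of $w_0w_1$. Up to a constant, the objective is $2\rho v_0^2$ plus the sample average of $(\kappa y+(\kappa+v_0)w_0+w_1)^2$. Unless it saturates, the optimizer is $v_0=-(\kappa\bar w_0y+\kappa+g)/(1+2\rho)$. In that case,

$$
y^+=\kappa y+(\beta_0-\beta_1y)w,\qquad\beta_0=\frac{2\rho\kappa-g}{1+2\rho},\qquad\beta_1=\frac{\kappa\bar w_0}{1+2\rho}.
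$$

Since $\bar w_0\ne0$, we can choose $\kappa$ and $\rho>0$ so that $\beta_0\ne0$ and $\Gamma=\kappa^2+\beta_1^2>1$. From any starting value $y_0$, the unsaturated recursion satisfies

$$
\operatorname{Var}y_{j+1}=\Gamma\operatorname{Var}y_j+(\beta_0-\beta_1\kappa^jy_0)^2 .
$$

The forcing terms for $j=0$ and $j=1$ have a sum bounded away from zero, uniformly in $y_0$, because $\beta_0(1-\kappa)\ne0$. Hence $\operatorname{Var}y_j\ge c\,\Gamma^{j-2}$ for $j\ge2$.

Suppose that the long-term average of $\mathbb Ey_k^2$ were at most $L$ for arbitrarily large $b$. By Markov's inequality, the event $y_k^2\le2L$ would have long-term average probability at least $1/2$. Choose $j$ with $c\,\Gamma^{j-2}>2L$. For large $b$, no saturation occurs within $j$ steps of this event. The long-term average of $\mathbb Ey_{k+j}^2$ then exceeds $L$, a contradiction. Since $\mathbb Es_{k+1}^2=\mathbb Ey_k^2+1$, we conclude that $\bar\ell\to\infty$ as $b\to\infty$. ∎
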